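# Between $T^{2/3}$ and $T^{3/4}$: Regret Bounds for Multi-Dimensional CDF Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses a point $z\in[0,1]^n$, observes only whether a random vector lies below it, and in that case earns a known amount $g(z)$. This model covers posted prices in markets where several agents must all accept. The minimax regret is of order $T^{2/3}$ for $n=1$, while the best known upper bounds are $\tilde O(T^{7/10})$ for $n=2$ and $\tilde O(T^{3/4})$ for $n\ge3$. We prove that for every $n\ge2$, the optimal exponent lies strictly between $2/3$ and $3/4$. In the plane, it lies in $[13/19,\,16/23]$. In dimension $n$, its distance to $3/4$ is between $\Omega(1/n!)$ and $O(2^{-n/2})$. Hence $3/4$ is the best exponent valid in all dimensions. We show that this last conclusion also holds for profit maximization in multilateral trade.

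## 1 Introduction

An intermediary who organizes a transaction between several parties often posts one price to each of them, and learns only whether the deal went through. The probability of a deal is then a multi-dimensional cumulative distribution function (c.d.f.) of the private valuations, which may be correlated. The expected profit is this c.d.f. multiplied by a known function of the prices. We study how much it costs to maximize such a product when the distribution must be learned along the way.

For estimation, dimension is almost irrelevant: in any fixed dimension, $\tilde O(\epsilon^{-3})$ binary observations determine a c.d.f. to accuracy $\epsilon$ on a fine grid [4]. It has remained open whether the same is true of regret, that is, whether the one-dimensional rate $T^{2/3}$ extends to higher dimensions. We show that it fails already in the plane, and that the regret exponent tends to $3/4$ without ever reaching it.

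### 1.1 Related Work

The case $n=1$ is the posted-price problem of Kleinberg and Leighton [9], whose minimax regret is $\tilde\Theta(T^{2/3})$. Castiglioni, Lunghi and Marchesi [4] studied general $n$ and derived a regret of $\tilde O(T^{3/4})$ from their estimator. They later obtained $\tilde O(T^{7/10})$ for $n=2$ [5], and presented this as evidence that the dependence on dimension might be avoidable. To our knowledge, no lower bound with an exponent above $2/3$ was known. Table 1 compares these results with ours.

**Table 1.** Bounds on the exponent of $T$ in the minimax regret.

| Dimension | Previous lower | Previous upper | Lower **[this work]** | Upper **[this work]** |
|---|---|---|---|---|
| $2$ | $2/3$ [9] | $7/10$ [5] | $13/19\approx0.684$ | $16/23\approx0.696$ |
| $3$ | $2/3$ [9] | $3/4$ [4] | $5/7\approx0.714$ | $23/31\approx0.742$ |
| $n\ge3$ | $2/3$ [9] | $3/4$ [4] | $3/4-O(2^{-n/2})$ | $3/4-\Omega(1/n!)$ |

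Other works treat particular objectives. Profit in bilateral trade is studied in [3, 6]. Our planar lower bound uses a different objective and does not apply to that problem. Support-dependent rates for multilateral trade appear in [2]. A $T^{3/4}$ lower bound is known for the gain from trade [7], but there the learner does not observe its reward, whereas here it does.

We rely on several existing techniques: successive elimination [8], the search for heavy boxes [4], the change-of-measure argument for bandits [1], and Smolyak's sparse tensor-product approximation [11]. The counting of column pairs in our planar algorithm is in the spirit of Pach and Tardos [10].

### 1.2 Outline and Contributions

We improve both the upper and the lower bound in every dimension $n\ge2$.

- For $n=2$, we prove that the minimax regret is $\Omega(T^{13/19})$ and $\tilde O(T^{16/23})$. Thus neither $2/3$ nor $7/10$ is the right exponent.
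- For every $n\ge3$, we give an algorithm with exponent strictly below $3/4$, and a lower bound whose exponent tends to $3/4$ exponentially fast in $n$.
- We prove a lower bound of the same type for profit in multilateral trade. It has exponent $5/7$ with five agents.

Section 2 introduces the model, and Section 3 describes the elimination scheme behind our upper bounds. Sections 4 and 5 treat the plane and higher dimensions. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model and Notations

Let $X_1,\dots,X_T$ be independent draws from an unknown distribution $\mu$ on $[0,1]^n$, with c.d.f. $F(z)=\mu(X\le z)$. Inequalities between vectors are coordinatewise. In round $t$, the learner chooses $z_t\in[0,1]^n$, observes $o_t=\mathbb 1\{X_t\le z_t\}$, and earns $g(z_t)o_t$. We set
$$\operatorname{gap}(z)=\sup_{z'}g(z')F(z')-g(z)F(z),\qquad R_T=\mathbb E\sum_{t=1}^T\operatorname{gap}(z_t).$$
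The minimax regret is $R_T^*(n)=\sup_g\inf_{\text{learner}}\sup_\mu R_T$, where $g$ ranges over the objectives satisfying Assumption 1 below.

*Multilateral trade* is a special case. There are $b\ge1$ buyers and $n-b$ sellers, and a trade occurs if all accept their prices. For a seller, $X_j$ is the cost and $z_j$ the price. For a buyer, $1-X_j$ is the valuation and $1-z_j$ the price. The normalized profit of a trade is
$$g(z)=\frac1n\Big(b-\sum_jz_j\Big)_+ .\tag{1}$$
Taking the positive part can only help the learner.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)$. The dimension is fixed and $T$ is sufficiently large. In the proofs, $O(\cdot)$ hides constants depending only on $n$. We write $A\lesssim B$ if $A\le C(\log T)^CB$ for such a constant $C$. The symbol $\operatorname{avg}_i$ denotes a uniform average. A signed measure $\nu=\nu^+-\nu^-$ on a finite set is identified with its mass function.

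### 2.2 Assumptions

**Assumption 1.** The objective $g:[0,1]^n\to[0,1]$ is known and is $1$-Lipschitz for the supremum norm.

Any other Lipschitz constant can be handled by rescaling $g$. As in [4, 5], we assume nothing about $\mu$. It may have atoms and arbitrary correlations.

### 2.3 The Cost of an Observation

Learning $F$ to accuracy $\Delta$ takes about $\Delta^{-3}$ observations. If each costs a constant regret, the total is $\Delta^{-3}+\Delta T$, which gives $T^{3/4}$. If each could be made at a $\Delta$-optimal point, the total would be $\Delta^{-2}+\Delta T$, which gives $T^{2/3}$. The question is therefore how far from the near-optimal set the learner must go.

The mass of a box is determined by the values of $F$ at its corners, and these corners may be poor actions. Our algorithms only measure boxes whose corners are close to good actions. Our lower bounds use perturbations of $\mu$ that change $F$ at just one of many optimal points, and that are costly to detect anywhere else.

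## 3 Algorithmic Approach

### 3.1 Outline of the Algorithm

The learner works on the grid $\mathcal Z=\{0,1/T,\dots,1\}^n$. Rounding a point upward loses at most $1/T$ in reward, so $\mathcal Z$ contains a point of gap at most $1/T$.

To *evaluate* $F(z)$ to accuracy $\eta$, the learner plays $z$ for $\lceil\eta^{-2}\log T\rceil$ rounds and averages the observations. Let $\mathcal E$ be the event that every completed evaluation has its stated accuracy. By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-2/T$.

**Tabulation.** A c.d.f. of small total mass can be learned from few values. The following lemma is a mass-sensitive form of the estimator of [4].

**Lemma 1.** *Let $H$ be the c.d.f. of a nonnegative measure of unknown mass $m$ on a product of at most $n$ ordered sets, each of size at most $T+1$. For every $\eta>0$ there is $\eta'\gtrsim\eta$ such that $H$ can be recovered everywhere to accuracy $\eta$ from $\lesssim1+m/\eta$ adaptively chosen values, each known to accuracy $\eta'$.*

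We call this procedure *tabulating* $H$.

**Partitions.** We also need regions on which the reward varies little, even when $\mu$ has atoms.

**Lemma 2.** *Let $r_{\min}\in[1/T,1]$. On $\mathcal E$, in $\lesssim r_{\min}^{-3}$ rounds, the learner can construct, for every $r\in[r_{\min},1]$, a partition of each axis of $\mathcal Z$ into $O(1/r)$ intervals, called $r$-intervals, such that:*

1. *for $r\le r'$, each $r'$-interval is a union of $O(r'/r)$ $r$-intervals;*
2. *if $s\le t$ lie in one $r$-interval of axis $j$, then $t-s\le r$ and $\mu(s<X_j\le t)\le3r$.*

In particular, moving one coordinate within an $r$-interval changes the gap by at most $4r$.

> **Algorithm 1: General scheme**
>
> **Input:** a subroutine ESTIMATE and an exponent $\beta\ge2$. Set $\mathcal A=\mathcal Z$.
>
> For $\Delta=1,\frac12,\frac14,\dots$, until $T$ rounds have been played:
> 1. Compute $\widehat F\leftarrow\text{ESTIMATE}(\mathcal A,\Delta)$.
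> 2. Keep in $\mathcal A$ the points $z$ with $g(z)\widehat F(z)\ge\max_{\mathcal A}g\widehat F-2\Delta$.
> 3. Play any point of $\mathcal A$ for $\lceil\Delta^{-\beta-1}\rceil$ rounds.

The points of $\mathcal A$ are called *active*.

### 3.2 A First Bound on the Regret

**Proposition 1.** *Suppose that on $\mathcal E$, whenever all active points have gap at most $9\Delta$, ESTIMATE returns $F$ on $\mathcal A$ to accuracy $\Delta$ and incurs regret $\lesssim\Delta^{-\beta}$. Then Algorithm 1 satisfies $R_T\lesssim T^{\beta/(\beta+1)}$.*

*Proof.* A phase with $\Delta<1$ starts only if $(2\Delta)^{-\beta-1}\le T$. In particular, $\Delta\ge1/T$ in every phase. On $\mathcal E$, the best grid point is never eliminated, and the points surviving a phase have gap at most $4\Delta+1/T$. By induction, the hypothesis on the gaps holds in every phase. Each phase therefore costs $\lesssim\Delta^{-\beta}$, and we sum this geometric series. The complement of $\mathcal E$ contributes at most $2$. ∎

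## 4 Two-Dimensional Distributions

In the plane, set $\delta=\Delta^{5/7}$ and $w=\Delta^{4/7}$. The $\delta$-intervals of the two axes define *columns* and *rows*, whose intersections are *cells*. A cell is active if it contains an active point. Its *corner* is its smallest point.

> **Algorithm 2: ESTIMATE for $n=2$**
>
> 1. Construct the partitions of Lemma 2 with $r_{\min}=\delta$.
> 2. By tabulating within each column and each row, learn the difference between $F$ at each active point and $F$ at the corner of its cell.
> 3. For each row and each $w$-interval of the first axis, measure $F$ at the corner of the leftmost active cell, if there is one.
> 4. For each pair of columns in one $w$-interval, tabulate the difference of their corner values over the rows where both cells are active.

In Steps 3 and 4, a corner value is measured by playing an active point of the cell and subtracting the correction from Step 2. These steps thus play only near-optimal actions.

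**Theorem 1.** *There is a constant $c>0$ such that*
$$c\,T^{13/19}\le R_T^*(2)\lesssim T^{16/23}.$$
*The upper bound is achieved by Algorithms 1 and 2 with $\beta=16/7$.*

*Sketch of proof (see Appendix A).* Step 2 uses about $1/\Delta$ evaluations at gap $\delta$. Steps 3 and 4 use about $1/(\delta w)$ and $w^2/(\delta^2\Delta)$ evaluations at gap $\Delta$. Each of these steps costs $\Delta^{-16/7}$.

For the lower bound, we take an $L^4\times L^4$ grid on which every $L$-th antidiagonal is optimal, and raise the c.d.f. at one optimal point. Done locally, this would require more mass than the row and column of that point contain. We repair the deficit with a periodic sawtooth that vanishes on all the optimal antidiagonals. The result is a family of about $L^7$ perturbations of height $L^{-6}$, which cannot be told apart without regret of order $L^{13}$. ∎

Theorem 1 answers the question from the introduction in the negative. It also shows that the rate $T^{7/10}$ of [5] is not optimal.

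## 5 Higher-Dimensional Distributions

Let $E_0=1$ and $E_i=1+iE_{i-1}$, so that $E_3=16$ and $E_n\le e\,n!$. Define
$$\gamma(s)=\frac{3s-1}{4s-1}=\frac34-\frac1{16s-4}.$$
The algorithm uses $n$ increasing scales,
$$\tau=\Delta^{2/E_n},\qquad r_k=\tau^{E_{n-1-k}}\quad(0\le k\le n-1).$$
For $J\subseteq[n]$ with $|J|=k$, a *$J$-cell* is a product of $r_{k-1}$-intervals on the axes in $J$ and $r_k$-intervals on the other axes.

> **Algorithm 3: ESTIMATE for $n\ge3$**
>
> 1. Construct the partitions of Lemma 2 with $r_{\min}=r_0$.
> 2. For each $J$ and each $J$-cell $\prod_jI_j$ that contains an active point, choose such a point $a$ and tabulate
> $$H(y)=\mu\Big(\prod_{j\in J}(\min I_j,\,y_j]\times\prod_{j\notin J}[0,a_j]\Big),\qquad y\in\prod_{j\in J}I_j .$$
> For $J=\emptyset$, this means evaluating $F(a)$.
> 3. Recover $F$ on $\mathcal A$ from these tables by the telescoping sum of Appendix B.1.

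**Theorem 2.** *For every $n\ge3$,*
$$T^{\gamma(2^{\lfloor(n-1)/2\rfloor})}\lesssim R_T^*(n)\lesssim T^{\gamma(E_n/2)}.$$
*The upper bound is achieved by Algorithms 1 and 3 with $\beta=3-2/E_n$.*

*Sketch of proof (see Appendix B).* Replacing a point by a nearby representative changes $F$ by the masses of boxes that are thin in one coordinate. Repeating the replacement in the other coordinates produces boxes that are thin in two coordinates, and so on. The scales are chosen so that each stage costs $\tau\Delta^{-3}$.

The lower bound starts from the one-dimensional hard instance and adds two coordinates at a time. Each new pair carries many copies of the previous instance. All copies draw on the same probability mass, yet each looks like a separate problem at the optimal points. Each pair doubles the argument of $\gamma$. ∎

The objectives in these lower bounds are built for the purpose and depend on $T$. The same phenomenon occurs for the fixed objective (1).

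**Theorem 3.** *Consider multilateral trade with $n\ge5$ agents and any number $b\in[n]$ of buyers. For every learner, there is a distribution of valuations for which*
$$R_T\gtrsim T^{\gamma(2^{\lfloor(n-1)/4\rfloor})}.$$

The proof is in Appendix C. Together with the upper bound of Theorem 2, it shows that $3/4$ is the smallest exponent that holds for multilateral trade with every number of agents.

## 6 Conclusions

Dimension leaves the sample-complexity exponent of c.d.f. estimation unchanged, but it does change the regret exponent. That exponent exceeds $2/3$ for every $n\ge2$, stays below $3/4$, and converges to $3/4$. The logarithm of its distance to $3/4$ is determined up to a factor $O(\log n)$.

We do not identify the exact exponent for any fixed $n\ge2$. In the plane, the remaining interval has length $5/437$. Our lower bound for multilateral trade also does not cover three or four agents.

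## A Proof of Theorem 1

### A.1 Upper bound

We work on $\mathcal E$ and verify the hypothesis of Proposition 1. Write $(x^-,y^-)$ for the corner of the cell containing $(x,y)$. Let $\eta\gtrsim\Delta$ be an accuracy fixed below.

**Step 2.** We tabulate two kinds of functions, each to accuracy $\eta/3$:

- for each column, $F(x,y)-F(x^-,y)$, where $x$ ranges over the column and $y$ over the ordinates of its active points;
- for each row, $F(x^-,y)-F(x^-,y^-)$, where $y$ ranges over the row and $x^-$ over the left ends of its active cells.

Each is the c.d.f. of a nonnegative measure on the indicated product set. There are $O(1/\delta)$ tables, and their masses sum to at most $2$. By Lemma 1, they require $\lesssim1/\Delta$ evaluations. Every evaluated point lies in an active cell, so it has gap $O(\delta)$.

Adding the two tables gives $F(x,y)-F(x^-,y^-)$ at every active point. Hence the corner value of any active cell can be measured to accuracy $\eta$ by one evaluation at an active point.

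**Steps 3 and 4.** Step 3 takes $O(1/(\delta w))$ such measurements. In Step 4, consider two columns in one $w$-interval, with left ends $x<x'$. The function $y^-\mapsto F(x',y^-)-F(x,y^-)$ is nonnegative, nondecreasing and at most $3w$. If $\eta$ is a small enough polylogarithmic fraction of $\Delta$, Lemma 1 tabulates it to accuracy $\Delta/2$ from $\lesssim w/\Delta$ measurements. There are $O(w/\delta^2)$ pairs of columns.

**Conclusion.** At an active point, $F$ is the sum of a value from Step 3, at most one difference from Step 4, and a correction from Step 2. The error is at most $\Delta/2+2\eta\le\Delta$. Each evaluation lasts $\lesssim\Delta^{-2}$ rounds. Including Step 1, the regret is
$$\lesssim\delta^{-3}+\Delta^{-2}\Big(\frac\delta\Delta+\frac{\Delta}{\delta w}+\frac{w^2}{\delta^2}\Big)=\Delta^{-15/7}+3\Delta^{-16/7}.$$
Proposition 1 gives $R_T\lesssim T^{16/23}$. ∎

### A.2 Tools for the lower bounds

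All three lower bounds use the following definitions. Let $\mathcal G=\prod_{j=1}^n[N_j]$, let $S\subseteq\mathcal G$ be nonempty, and put
$$\operatorname{dist}(a)=\min_{s\in S}\sum_j\frac{|a_j-s_j|}{N_j}.$$

A **hidden family** of order $k\in\{1,2\}$, with parameters $K,\rho,\Lambda\ge1$, consists of a nonnegative measure $\sigma$ on $\mathcal G$ of mass at most $1$ and finitely many signed measures $\nu_i$ on $\mathcal G$, with c.d.f.s $G_i$, such that:

- **(H1)** $\nu_i\ge-\Lambda K\sigma$ and $|G_i|\le\Lambda$;
- **(H2)** each $G_i$ equals $1$ at some point of $S$;
- **(H3)** $\operatorname{avg}_i|G_i(a)|\le\frac\Lambda\rho\big(\frac1K+\operatorname{dist}(a)^k\big)$ for all $a\in\mathcal G$.

A **base instance** for this family, with constant $c>0$, identifies each $[N_j]$ with an increasing sequence in $[0,1)$ that starts at $0$. It also specifies an objective $g$ satisfying Assumption 1 and a distribution $\mu_0$ on $\mathcal G\cup\{\mathbf 1\}$, with c.d.f. $F_0$ and gap function $\operatorname{gap}_0$, such that:

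- **(B1)** $g$ is coordinatewise nonincreasing, $g(\mathbf 1)=0$, and $g\ge c$ on $\mathcal G$;
- **(B2)** $\mu_0\ge c\sigma$, and $c\le F_0\le1-c$ on $\mathcal G$;
- **(B3)** $\operatorname{gap}_0=0$ on $S$, and $\operatorname{gap}_0\ge c\operatorname{dist}^k$ on $\mathcal G$.

Rounding a point $z\ne\mathbf 1$ down to $\mathcal G$ preserves $F_0$ and, by (B1), does not decrease $g$. So the optimum is attained on $\mathcal G$.

**Lemma 3.** *Suppose a hidden family has a base instance with constant $c$. There is $c'>0$, depending only on $c$, with the following property. If $\Lambda\le c'\rho K$ and $T\le c'\rho K^3$, then for the objective $g$, every learner has regret at least $c'T/(\Lambda K)$ under some distribution.*

**Lemma 4.** *Every hidden family of order $1$ has a base instance whose constant depends only on $n$.*

### A.3 Lower bound

Let $L$ be a large integer, $\mathcal G=[L^4]^2$, and $S=\{(x,y)\in\mathcal G:L\text{ divides }x+y\}$. Let $\sigma$ be the uniform distribution on $\mathcal G$. We write $Df(x)=f(x)-f(x-1)$, and $D_1,D_2$ for these differences in the two coordinates.

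**The perturbation.** We use three functions of integer arguments:

- the $L$-periodic sawtooth $\psi$, with $\psi(0)=0$ and $\psi(x)=1-2x/L$ for $1\le x\le L-1$;
- the envelope $h$, which interpolates linearly between $h(-L)=0$, $h(L)=2$ and $h(L+2L^2)=0$, and vanishes elsewhere;
- the bump $U(x,y)=\big(1-\frac{x+y}L\big)_+\mathbb 1\{x\ge0,\,y\ge0\}$.

Set
$$G(x,y)=U(x,y)+\big(\psi(x)+\psi(y)\big)h(x)h(y).$$
Then $|G|\le9$, and $G$ is supported in $[-L,3L^2]^2$. Since $\psi$ is odd and periodic, the second term vanishes when $L$ divides $x+y$. Therefore
$$G(x,y)=\mathbb 1\{x=y=0\}\quad\text{whenever }L\text{ divides }x+y.\tag{2}$$

**Its negative mass.** The mixed difference $D_1D_2U$ equals $-1/L$ at $(0,t)$ and $(t,0)$ for $1\le t\le L$. It is nonnegative elsewhere: it equals $1$ at the origin, and for $x,y\ge1$ it is a second difference of a convex function.

Let $\kappa(x)=\mathbb 1\{x\bmod L\in\{0,1\}\}$, so that $D\psi=\kappa-2/L$. Since $D(\psi h)(x)=h(x)D\psi(x)+\psi(x-1)Dh(x)$, we have
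$$|D(\psi h)-h\kappa|\le5/L.$$
Moreover $0\le h\le2$, $h(0)=1$, $-1/L^2\le Dh\le1/L$, and $Dh=1/L$ on $[L]$. It follows that
$$D(\psi h)(x)\,Dh(y)\ge\frac1L\mathbb 1\{x=0,\ y\in[L]\}-\frac7{L^2}.$$
Adding this inequality and its mirror image to $D_1D_2U$ gives
$$D_1D_2G\ge-14/L^2.\tag{3}$$

**The family.** Let $i$ range over the points of $S$ with both coordinates in $(L,L^4-3L^2)$. There are at least $L^7/2$ of them. Put $G_i=G(\cdot-i)$ and $\nu_i=D_1D_2G_i$. Then $\nu_i$ is supported in $\mathcal G$ and has c.d.f. $G_i$. By (3), $\nu_i\ge-14L^6\sigma$. Property (H2) follows from (2).

To check (H3), fix $a\in\mathcal G$ and let $d$ be the distance from $a_1+a_2$ to $L\mathbb Z$. Note that $\operatorname{dist}(a)\ge d/L^4$. If $d=0$, then $\sum_i|G_i(a)|\le1$ by (2).

If $d\ge1$, the points $(x,y)=a-i$ all satisfy $x+y\equiv r\pmod L$ for one $r\in\{d,-d\}$. We bound the two terms of $G$ separately.

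- The bump is nonzero on only one of these lines, $x+y=t$ with $t\in\{d,L-d\}$. It contributes at most $(t+1)(1-t/L)\le2d$.
- We have $\psi(x)+\psi(y)=\psi(x)-\psi(x-r)$. The variation of $\psi$ over a period is at most $4$, so these differences sum in absolute value to at most $4d$ per period of $x$. The support of $h$ is covered by $3L$ periods, and each $x$ has at most $3L$ admissible values of $y$. As $h\le2$, this term contributes at most $144L^2d$.

In all cases,
$$\operatorname{avg}_i|G_i(a)|\le\frac{2(1+146L^2d)}{L^7}\le\frac{292}{L}\Big(\frac1{L^6}+\operatorname{dist}(a)\Big).$$
We have built a hidden family of order $1$ with $K=L^6$, $\rho=L$ and $\Lambda=292$. Apply Lemmas 3 and 4 with the smallest $L$ such that $T\le c'L^{19}$. The regret is $\Omega(T/L^6)=\Omega(T^{13/19})$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

We work on $\mathcal E$ and compute all tables to accuracy $\eta$, a small constant multiple of $\Delta$.

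**Accuracy.** Fix an active point $z$, and let $I_j^k$ be the $r_k$-interval containing $z_j$. For $|J|=k$, call a box *$J$-thin* if it has the form
$$\prod_{j\in J}(u_j,v_j]\times\prod_{j\notin J}[0,y_j],\qquad u_j,v_j\in I_j^{k-1},\quad y_j\in I_j^k.$$
We show by downward induction on $k$ that the mass of such a box is a signed sum of $O(1)$ table entries.

Let $a$ be the point chosen in the $J$-cell of $z$. Replace $y_j$ by $a_j$ for each $j\notin J$ in turn. The mass of the final box is a signed sum of $2^k$ values of that cell's table. Each replacement changes the mass by plus or minus the mass of a box, and that box is $(J\cup\{j\})$-thin because $y_j,a_j\in I_j^k$ and the partitions are nested. For $k=n$ there is nothing to replace, which starts the induction.

The box $[0,z]$ is $\emptyset$-thin. So $F(z)$ is recovered with error $O(\eta)$, which we make at most $\Delta$.

**Regret.** Fix $J$ with $|J|=k$. Since $(n-k)E_{n-k-1}=E_{n-k}-1$ for $k<n$, the intervals outside $J$ can be chosen in $O(V_k)$ ways, where $V_k=\tau^{1-E_{n-k}}$. This also holds for $k=n$, where $V_n=1$.

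For $k=0$, there are $O(V_0)=O(\tau\Delta^{-2})$ evaluations, all at active points. Their regret is $\lesssim\tau\Delta^{-3}$.

For $k\ge1$, the assumption $n\ge3$ gives
$$E_n\ge n(n-1)\cdots(n-k+1)\,E_{n-k}\ge2kE_{n-k},$$
so $r_{k-1}^k\ge\Delta$. Once the intervals outside $J$ are fixed, there are $O(r_{k-1}^{-k})=O(1/\Delta)$ tables. They concern disjoint regions, so their masses sum to at most $1$. By Lemma 1, all the tables for $J$ together need $\lesssim V_k/\Delta$ values.

Each value is obtained by inclusion–exclusion from $2^k$ evaluations of $F$. The evaluated points differ from the active point $a$ only in the coordinates in $J$, and only within $r_{k-1}$-intervals. Their gap is thus $O(r_{k-1})$, and the regret is
$$\lesssim r_{k-1}V_k\Delta^{-3}=\tau\Delta^{-3}.$$

Finally, the partitions cost $\lesssim r_0^{-3}\le\Delta^{-6/n}\le\Delta^{-2}$. Proposition 1 applies with $\beta=3-2/E_n$, and $\beta/(\beta+1)=\gamma(E_n/2)$. ∎

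### B.2 Lower bound

We construct a hidden family of each order $k\in\{1,2\}$. The case $k=2$ is used in Appendix C. We need the following smoothing operator.

**Lemma 5.** *Let $Q$ be a product of at most $n$ sets $[N]$, each $N$ a power of two at most $K$, where $K\le T^{O(1)}$. There is a symmetric matrix $P$ indexed by $Q$ such that*
$$|P(x,y)|\lesssim\frac K{|Q|},\qquad\sum_y|P(x,y)|\lesssim1,\qquad\operatorname{avg}_{x\in Q}|h(x)-Ph(x)|\lesssim\frac1K$$
*for every indicator $h$ of a product of intervals.*

**The grid.** Let $m=\lfloor(n-1)/(2k)\rfloor$, and let $B\le T^{O(1)}$ be a power of $4$. Set
$$M_j=B^{2^{m-j}}\ \ (0\le j\le m),\qquad K=M_0,\qquad L_j=M_j^{1/k}.$$
These sizes satisfy
$$M_{s+1}\cdots M_m=M_s/B\qquad(0\le s\le m).\tag{4}$$

The grid $\mathcal G$ has one coordinate $a_0\in[K]$, followed by $m$ *blocks*. Block $j$ consists of $k$ pairs of coordinates $(a',a'')\in[L_j]^2$. Any remaining coordinate takes a single value.

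Block $j$ is *tight* if $a'+a''=L_j+1$ in each of its pairs. Its *position* is then the vector of first entries $a'$, an element of $[L_j]^k$. Let $S$ be the set of points at which all blocks are tight.

**Tiles.** For $q\in[L]^k$, we partition $[L]^k$ into $R_0(q)=\{q\}$ and $2k$ further boxes $R_1(q),\dots,R_{2k}(q)$. For $k=1$, these are $[1,q-1]$ and $[q+1,L]$. For $k=2$, they form a pinwheel:
$$[q_1,L]\times[q_2+1,L],\quad[q_1+1,L]\times[1,q_2],\quad[1,q_1]\times[1,q_2-1],\quad[1,q_1-1]\times[q_2,L].$$
We also set $R_*(q)=[L]^k$, and call $\Theta=\{0,\dots,2k,*\}$ the set of *types*.

Represent a box by the point that has the pair of coordinates $(l,L+1-r)$ for each factor $[l,r]$. For a block value $v$, let $\chi_\theta(q,v)$ indicate that the point representing $R_\theta(q)$ is at most $v$. Three facts follow directly from the definitions:

- $\chi_*\equiv1$;
- $q\mapsto\chi_\theta(q,v)$ is the indicator of a possibly empty product of intervals;
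- if $v$ is tight with position $p$, then $\chi_\theta(q,v)=\mathbb 1\{p\in R_\theta(q)\}$, and hence $\sum_{\theta=0}^{2k}\chi_\theta(q,v)=1$.

**Labels.** Let $\Omega_0=Q_0=[K]$, and define
$$\Omega_j=\Omega_{j-1}\times\Theta\times[L_j]^k,\qquad Q_j=Q_{j-1}\times[L_j]^k.$$
A label $\omega=(q_0,\theta_1,q_1,\dots,\theta_j,q_j)$ stands for the point with first coordinate $q_0$ whose blocks represent the tiles $R_{\theta_l}(q_l)$. The indicator that this point is at most $a=(a_0,v_1,\dots,v_j)$ is
$$\chi(\omega,a)=\mathbb 1\{q_0\le a_0\}\prod_{l=1}^j\chi_{\theta_l}(q_l,v_l).$$
The c.d.f. of a signed measure $\nu$ on $\Omega_j$ means $\sum_\omega\nu(\omega)\chi(\omega,\cdot)$. Let $u_j$ be the uniform distribution on $\Omega_j$.

**The induction.** For $j=0,\dots,m$, we construct signed measures $(\nu_i)_{i\in Q_j}$ on $\Omega_j$, with c.d.f.s $G_i$, such that:

- **(a)** $\|\nu_i\|_1\lesssim1$, $\ \nu_i^-\lesssim Ku_j$, and $\operatorname{avg}_i\nu_i^-\lesssim u_j$;
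- **(b)** if all blocks of $a$ are tight, with positions $p_1,\dots,p_j$, then $G_i(a)=\mathbb 1\{i=(a_0,p_1,\dots,p_j)\}$;
- **(c)** if $s$ is the last block of $a$ that is not tight, with $s=0$ if there is none, then
$$\operatorname{avg}_i|G_i(a)|\lesssim\frac1{KM_{s+1}\cdots M_j}.$$

For $j=0$, take the difference of point masses $\nu_i=\delta_i-\delta_{i+1}$, with $\delta_{K+1}=0$. Then $G_i(a_0)=\mathbb 1\{a_0=i\}$, and all three properties hold.

Now suppose the measures at level $j-1$ are given. The set $\Omega'=\Omega_{j-1}\times[L_j]^k$ is a disjoint union of $O(1)$ copies of $Q_j$, one for each sequence of types. Let the matrix $P$ of Lemma 5 act on each copy, and let $u'$ be uniform on $\Omega'$. For $i\in Q_{j-1}$ and $q\in[L_j]^k$, put $f=f_{i,q}=\nu_i^-\otimes\delta_q$. Property (a) and Lemma 5 give
$$\|Pf\|_1\lesssim1,\qquad|Pf|\lesssim Ku',\qquad\operatorname{avg}_{i,q}f\lesssim u',\qquad\operatorname{avg}_{i,q}|Pf|\lesssim u'.\tag{5}$$

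Let $A$ be the operator that averages over the factor $[L_j]^k$. We define $\nu_{i,q}$ by its restriction to each value of the last type:
$$\nu_{i,q}=\begin{cases}\nu_i\otimes\delta_q+f-Pf&\text{on }\theta_j=0,\\ f-Pf&\text{on }\theta_j\in[2k],\\ -A(f-Pf)&\text{on }\theta_j=*.\end{cases}$$

*Property (a).* We have $f\ge0$ and $\nu_i\otimes\delta_q+f=\nu_i^+\otimes\delta_q\ge0$. So on the types $0,\dots,2k$, the negative part is at most $|Pf|$. On the type $*$, it is at most $Af+A|Pf|$, and $Af$ is the product of $\nu_i^-$ with a uniform distribution. Property (a) now follows from (5) and the induction hypothesis.

*Properties (b) and (c).* The operator $A$ does not affect the c.d.f., since $\chi_*\equiv1$. Using the symmetry of $P$, we get
$$G_{i,q}(a,v)=G_i(a)\chi_0(q,v)+\langle f_{i,q},\,h-Ph\rangle,\tag{6}$$
where
$$h(\omega,q')=\chi(\omega,a)\Big(\sum_{\theta=0}^{2k}\chi_\theta(q',v)-1\Big).$$

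If $v$ is tight with position $p$, then $h=0$ and $G_{i,q}(a,v)=G_i(a)\mathbb 1\{q=p\}$. This proves (b). Averaging over the $M_j$ values of $q$ proves (c) in this case.

If $v$ is not tight, then $s=j$ and we need the bound $1/K$. The first term of (6) satisfies it by induction. On each copy of $Q_j$, the function $h$ is a signed sum of at most six indicators of products of intervals. By (5) and Lemma 5,
$$\operatorname{avg}_{i,q}|\langle f_{i,q},h-Ph\rangle|\lesssim\langle u',|h-Ph|\rangle\lesssim1/K.$$
This completes the induction.

**Conclusion.** Transport the measures $\nu_i$ and $\sigma=u_m$ from $\Omega_m$ to $\mathcal G$. Labels containing an empty tile are discarded. They have a coordinate equal to $L_j+1$, so they contribute to no c.d.f.

Properties (a) and (b) give (H1) and (H2) with $\Lambda\lesssim1$. By (c) and (4),
$$\operatorname{avg}_i|G_i(a)|\lesssim\frac BK\cdot\frac1{M_s}.$$
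If $s=0$, then $1/M_s=1/K$. If $s\ge1$, then $\operatorname{dist}(a)^k\ge L_s^{-k}=1/M_s$. So (H3) holds with $\rho=K/B$.

Suppose the family has a base instance whose constant depends only on $n$. Choose the smallest $B$ with $T\le c'\rho K^3=c'B^{4\cdot2^m-1}$. Lemma 3 gives
$$R_T\gtrsim T/B^{2^m}\gtrsim T^{\gamma(2^m)}.\tag{7}$$
For $k=1$, Lemma 4 supplies the base instance, and the theorem follows. ∎

## C Proof of Theorem 3

Take the family of Appendix B.2 with $k=2$. By (7), it suffices to find a base instance with the objective (1).

Identify $a\in\mathcal G$ with the point $z$ given by $z_j=(a_j-1)/(2nN_j)$. The grid then lies in the cube $\mathcal C=[0,1/(2n)]^n$, on which $b-\sum_jz_j\in[1/2,n]$. Property (B1) holds.

For each pair $(a',a'')$ in block $j$, put $\xi=(a'+a''-L_j-1)/L_j$. This is an affine function of $z$ with coefficients $O(1)$. Let $W(z)$ be the sum of $\xi^2$ over all pairs. Then $W$ vanishes on $S$, and $W\ge\operatorname{dist}^2/n$ on $\mathcal G$.

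**The c.d.f. of $\sigma$.** There are six types, so
$$F_\sigma(a)=\frac{a_0}K\prod_{j=1}^m\frac{1+Y_j+Z_j}6,\qquad Y_j=\operatorname{avg}_q\sum_{\theta=1}^4\chi_\theta(q,v_j),\qquad Z_j=\operatorname{avg}_q\chi_0(q,v_j).$$
Each factor of a pinwheel tile is $[q,L]$, $[q+1,L]$, $[1,q]$ or $[1,q-1]$. For uniform $q$, the point representing it is at most $(a',a'')$ with probability $a'/L$, $(a'-1)/L$, $a''/L$ or $(a''-1)/L$, respectively. Hence $Y_j$ is a polynomial in $z$ of degree two with coefficients $O(1)$.

If $\xi,\xi'$ correspond to the two pairs of block $j$, then
$$Z_j=(\xi+1/L_j)_+\,(\xi'+1/L_j)_+ .$$
This equals $L_j^{-2}$ when the block is tight. Otherwise $\max(|\xi|,|\xi'|)\ge1/L_j$. In both cases, $|Z_j-L_j^{-2}|\le4(\xi^2+\xi'^2)$.

Replacing each $Z_j$ by $L_j^{-2}$ therefore gives a polynomial $p(z)$, with degree and coefficients $O(1)$, such that
$$|F_\sigma-p|=O(W)\quad\text{on }\mathcal G.\tag{8}$$

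**The distribution.** For constants $c_1,c_2>0$, define
$$\Phi(z)=\frac{1-c_1W(z)}{8\,(b-\sum_jz_j)}-c_2\,p(z).$$
For $J\subseteq[n]$, let $\partial_J$ denote differentiation once in each coordinate of $J$. When $c_1=c_2=0$, every $\partial_J\Phi$, including $\Phi$ itself, is at least $1/(8n^{n+1})$ on $\mathcal C$. The other terms have derivatives $O(c_1+c_2)$. So every $\partial_J\Phi$ is at least $1/(16n^{n+1})$ once $c_1$ and $c_2$ are below a threshold depending only on $n$.

All mixed differences of $\Phi$ on $\mathcal G$ are then nonnegative, so $\Phi$ is the c.d.f. of a nonnegative measure on $\mathcal G$. Add $c_2\sigma$ to this measure. For small $c_2$, the total mass is at most $1/2$. Place the remaining mass at $\mathbf 1$ to obtain $\mu_0$. Property (B2) holds.

Finally, (8) gives
$$gF_0=\frac{1-c_1W}{8n}+O(c_2W)\quad\text{on }\mathcal G.$$
Take $c_2$ sufficiently small compared with $c_1$. Then the points of $S$ are optimal, and $\operatorname{gap}_0\ge c_1W/(16n)$. This proves (B3), and the theorem. ∎

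## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Build a balanced binary tree of intervals on each of the $k\le n$ ordered sets, and consider the boxes that are products of tree nodes. For some $\ell=O(\log T)$, each point lies in at most $\ell^k$ boxes, and each lower orthant is a disjoint union of at most $\ell^k$ boxes. The mass of a box can be measured from $2^k$ values of $H$, with error at most $\zeta=2^k\eta'$.

Measure the whole set first. Whenever a box has measured mass above $2\zeta$, *expand* it: measure every box not yet measured that is obtained by replacing one factor with one of its children. An expanded box has true mass above $\zeta$, so at most $\ell^km/\zeta$ boxes are expanded.

A box of true mass above $3\zeta$ is always measured, since every box on a chain from the whole set to it is expanded. Assign mass zero to the boxes that were not measured. Every box is then known within $3\zeta$, and $H$ is known within $3\ell^k\zeta$. Take $\eta'=\eta/(3(2\ell)^k)$. ∎

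### D.2 Proof of Lemma 2

The marginal c.d.f. $F_j(t)$ is the value of $F$ at the point with $j$-th coordinate $t$ and all other coordinates $1$. Tabulating it to accuracy $r_{\min}$ takes $\lesssim r_{\min}^{-3}$ rounds. Taking running maxima and clipping to $[0,1]$ gives a nondecreasing estimate $\widehat F_j$ with the same accuracy.

Let $\bar r$ be the largest power of two not exceeding $r$. Define the $r$-intervals as the level sets of $t\mapsto\lfloor(t+\widehat F_j(t))/\bar r\rfloor$. The nesting and the counts follow directly. If $s\le t$ lie in one level set, then $t-s\le r$ and $\widehat F_j(t)-\widehat F_j(s)\le r$. Hence $F_j(t)-F_j(s)\le3r$. ∎

### D.3 Proof of Lemma 3

Let $\epsilon=c/(2\Lambda K)$ and
$$\mu_i=\mu_0+\epsilon\nu_i-\epsilon\,\nu_i(\mathcal G)\,\delta_{\mathbf 1}.$$
By (H1) and (B2), this is a probability distribution. On $\mathcal G$, its c.d.f. is $F_0+\epsilon G_i\in[c/2,1-c/2]$.

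Extend $G_i$ to the cube by rounding down to $\mathcal G$, except that $G_i(\mathbf 1)=0$. Then $\mu_i$ has c.d.f. $F_0+\epsilon G_i$ everywhere. Properties (H3), (B1) and (B3) give
$$\operatorname{avg}_i|G_i(z)|\le\frac\Lambda\rho\Big(\frac1K+\frac{\operatorname{gap}_0(z)}c\Big)\qquad\text{for all }z\in[0,1]^n.$$

If the regret under $\mu_0$ is at least $T/K$, we are done. Otherwise,
$$\Sigma:=\operatorname{avg}_i\mathbb E_0\sum_{t=1}^T|G_i(z_t)|\le\frac{2\Lambda T}{c\rho K}.$$
Let $\mathbb P_i$ be the law of the interaction under $\mu_i$. The relative entropy between Bernoulli laws of means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain rule and $|G_i|\le\Lambda$, for $c'$ small enough,
$$\operatorname{avg}_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{4\epsilon^2\Lambda}c\,\Sigma\le\frac{2T}{\rho K^3}\le\frac18.$$

Let $T_i$ count the rounds with $G_i(z_t)>c/2$. Again for small $c'$, we have $\operatorname{avg}_i\mathbb E_0T_i\le2\Sigma/c\le T/4$. Pinsker's and Jensen's inequalities then give $\operatorname{avg}_i\mathbb E_iT_i\le T/2$.

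By (H2), (B1) and (B3), the optimal reward under $\mu_i$ exceeds the optimal reward under $\mu_0$ by at least $c\epsilon$. In a round not counted by $T_i$, the learner's expected reward exceeds the latter by at most $c\epsilon/2$. The regret, averaged over $i$, is therefore at least $c\epsilon T/4$. ∎

### D.4 Proof of Lemma 4

Let $o$ be the smallest point of $\mathcal G$. Let $\lambda$ be the average of the uniform distributions on the $n$ coordinate lines through $o$. Its c.d.f. is $\frac1n\sum_ja_j/N_j$. Put $\mu_0=(\delta_o+\lambda+\sigma)/4$ on $\mathcal G$, with the remaining mass at $\mathbf 1$. Then $1/4\le F_0\le3/4$ on $\mathcal G$.

Identify $v\in[N_j]$ with
$$t_j(v)=\mu_0\{a\in\mathcal G:1<a_j\le v\}.$$
This sequence starts at $0$, is strictly increasing because of $\lambda$, and stays in $[0,1/2]$.

On $\mathcal G$, define $V=1-\operatorname{dist}/(8n)\in[7/8,1]$ and $h=V/F_0\in[1,4]$. Increase one coordinate $a_j$ by one, and mark the new values with primes. The increment $d=F_0'-F_0$ satisfies
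$$\frac1{4nN_j}\le d\le t_j(a_j+1)-t_j(a_j).$$
Moreover $|V'-V|\le1/(8nN_j)\le d/2$. Consequently,
$$h-h'=\frac{Vd-(V'-V)F_0}{F_0F_0'}\in[0,22d].$$
So $h$ is nonincreasing and $22$-Lipschitz in each coordinate.

Extend $h$ by multilinear interpolation, keeping it constant in each coordinate beyond the last grid value. This preserves both properties. Set
$$g(z)=\frac{h(z)}{30n}\,\min\{1,\ 2-2\|z\|_\infty\}.$$
Its Lipschitz constant is at most $(22n+8)/(30n)\le1$, so it satisfies Assumption 1 and (B1). On $\mathcal G$, we have $gF_0=V/(30n)$. Therefore $\operatorname{gap}_0=\operatorname{dist}/(240n^2)$, and (B1)–(B3) hold with $c=1/(240n^2)$. ∎
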